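# How Recurrent Networks Learn Every Stable Linear System via Multi-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Ma and Recht proved that gradient descent fits a linear recurrent network with $n$ states to an unknown system of order $n$, provided that the system's characteristic polynomial satisfies a restrictive phase condition. We remove this condition by training with multi-token prediction (MTP). From any initial recurrence, perturbed projected gradient descent learns every stable multi-input, multi-output system without extra states. Its time and sample complexity are polynomial in the dimensions, the memory length and the inverse accuracy, and involve no controllability or observability condition number. The guarantee also survives misspecification: with lookahead $k$, every local minimum has error at most $16k^{3/2}$ times that of the best system of the same order. Under next-token prediction (NTP), gradient flow can stall for exponential time and local minima can be exponentially worse than optimal. The difference comes from gradient decoupling: adjacent heads isolate a signal that does not pass through the untrained recurrence.

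## 1 Introduction

A linear dynamical system is the simplest target for a recurrent network, yet fitting one is already a nonconvex problem. Hardt et al. (2018) gave a polynomial guarantee for projected stochastic gradient descent on *acquiescent* systems. If $\chi$ is the characteristic polynomial, acquiescence requires $\chi(z)/z^n$ to stay in a sector of the right half-plane on a circle enclosing the poles. Even a short chain of identical low-pass filters can violate this condition, and their treatment of further systems adds states to the model. This leaves open whether gradient descent on a network with $n$ states can efficiently learn *every* stable system of order $n$.

We approach the question through an idea from the theory of language models. Huang et al. (2026) studied a two-layer Transformer on a path-finding task. They found that NTP trains the first layer only through the untrained second layer, whereas an MTP head aimed at the final token reaches the first layer directly. They called this *gradient decoupling*. An unrolled recurrent network has the same difficulty at every depth, because a dependence at lag $j$ reaches the output through $j$ copies of an untrained matrix.

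We attach a head to every intermediate state and aim all heads at the final output. With this objective, the answer to the question is yes. Every approximate second-order stationary point is nearly optimal (Theorem 1), and perturbed gradient descent finds one in polynomial time (Theorem 2 and Corollary 1). The extra heads are discarded after training. For the same network and data, the NTP loss has exponentially flat regions and exponentially bad local minima (Theorem 3).

**Technical novelty.** The layers of a recurrent network share their weights, so they cannot be trained in separate phases as in Huang et al. We instead obtain decoupling by subtracting the responses of adjacent heads, which cancels every path through the recurrence. Whenever the network forgets useful information while some state direction is idle, this yields negative curvature. A dimension count then supplies the idle direction unless the error is already close to optimal.

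## 2 Related Work

**Learning linear systems.** Regression followed by a singular value decomposition has polynomial guarantees (Oymak & Ozay, 2019; Sarkar et al., 2021; Bakshi et al., 2023). So do improper methods such as spectral filtering (Hazan et al., 2018) and very wide linear networks (Wang et al., 2022). Sattar et al. (2026) study latent states in two-layer autoregressive models. Our question concerns local search over a recurrence of the prescribed order.

**Optimization landscapes.** When the model has the true order, classical results exclude spurious critical points of full degree (Söderström & Stoica, 1982; Baratchart & Olivi, 1998). Zheng & Tang (2026) exclude spurious local minima in full-order linear quadratic Gaussian control. Such statements do not bound training time, and long memory is known to cause plateaus (Li et al., 2022). Umenberger et al. (2022) prove convergence for output estimation with a barrier that keeps the model state correlated with the true state. They require the exact order, a controllable optimal filter and an informative initialization. *In contrast*, we use a plain squared loss and make none of these assumptions.

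The closest bound under misspecification is that of Regalia & Mboup (1996). They bound the error at fixed points of the scalar Steiglitz–McBride iteration by a Hankel singular value, but that iteration is not a descent method and the bound does not imply convergence. To our knowledge, ours is the first polynomial guarantee for gradient training of an order-$n$ recurrence that covers all stable systems of order $n$.

**Borrowed tools.** The input-normal parameterization and the energy identity in Lemma 1 are classical in rational approximation (see Regalia, 1995). The adjoint equation follows Wilson (1970). Obtaining negative curvature from an idle direction is familiar from matrix factorization (Journée et al., 2010). Our saddle-escape argument adapts Jin et al. (2017) and Criscitiello & Boumal (2019). We prove the versions that we use.

## 3 Preliminaries

**Notation and setup.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. An impulse response is a sequence $G=(G_i)_{i\ge0}$ of $p\times m$ matrices, with $H_2$ norm $\|G\|^2=\sum_i\|G_i\|^2$. It has *order at most $r$* if $G_i=CA^iB$ for some $A\in\mathbb R^{r\times r}$, $B$ and $C$.

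The learner receives independent copies of $(u_1,\dots,u_k,y)$, where $u_t\in\mathbb R^m$ and $y\in\mathbb R^p$. We assume that

$$\mathbb E\,u_su_t^\top=\mathbf 1\{s=t\}\,I,\qquad \mathbb E\|y\|^2\le1,\tag{1}$$

and that every coordinate has fourth moment at most $\kappa$. The target and the benchmark are

$$G_i=\begin{cases}\mathbb E\,y\,u_{k-i}^\top,&i<k,\\0,&i\ge k,\end{cases}\qquad \mathrm{OPT}_r=\inf_{G'\text{ of order}\le r}\|G-G'\|.$$

In the main example, $x_t=A_*x_{t-1}+B_*u_t$ and $y=C_*x_k+\text{noise}$, where the noise and $x_0$ are uncorrelated with the inputs. Then $G_i=G_i^*:=C_*A_*^iB_*$ for $i<k$. Theorems 1 and 2 do not assume this model.

**Architecture.** The network has $r$ states:

$$h_t=Ah_{t-1}+Bu_t,\qquad \Theta=[A\ \ B],\qquad \Theta\Theta^\top=I_r.$$

The constraint gives $\|A\|_{\rm op},\|B\|_{\rm op}\le1$ and, by telescoping,

$$\sum_{i<t}A^iB(A^iB)^\top=I-A^t(A^t)^\top\preceq I.\tag{2}$$

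It excludes no stable system of order at most $r$: one can whiten the controllability Gramian of a minimal realization and pad it with unused states. During training, each example has an independent initial state $h_0\sim\mathcal N(0,I)$.

**Training objectives.** Head $C_j\in\mathbb R^{p\times r}$ predicts $y$ from $h_{k-j}$, so it looks $j$ steps further ahead than the next-token head $C_0$. Stack the heads into $C\in\mathbb R^{kp\times r}$. After subtracting constants, the losses are

$$\mathcal L=\sum_{j=0}^{k-1}\Big(\mathbb E\|y-C_jh_{k-j}\|^2-\mathbb E\|y\|^2\Big),\qquad \mathcal L_{\rm NTP}=\mathbb E\|y-C_0h_k\|^2-\mathbb E\|y\|^2.$$

Thus $\mathcal L$ consists of the terms of the parallel-head MTP objective (Gloeckle et al., 2024) whose target is the last output, with squared error as the loss. The learned system is $\widehat G_i=C_0A^iB$.

**Stationarity.** Let $\mathcal M$ be the manifold of pairs $z=(\Theta,C)$ with $\Theta\Theta^\top=I$, equipped with the Euclidean metric. A point is *$(\eta,\gamma)$-stationary* if the Riemannian gradient of $\mathcal L$ has norm at most $\eta$ and its Riemannian Hessian is at least $-\gamma I$. Local minima are $(0,0)$-stationary.

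## 4 Long Delays Become Visible with Multi-Token Prediction

**Filter cascade: the first head sees almost nothing.** For integers $n\ge2$ and $\tau\ge1$, consider $n$ identical scalar filters in series, each with pole $\lambda=1-1/(12\tau)$. The normalized impulse response is

$$G^*=\pi/\|\pi\|,\qquad \pi_i=\binom{n+i-1}{i}(1-\lambda)^n\lambda^i.\tag{3}$$

This system has order $n$. It is not acquiescent, since $(1-\lambda/z)^n$ leaves the right half-plane. Its response is exponentially small in $n$ before lag $n\tau$. A network whose memory halves every $\tau$ steps has almost entirely forgotten an input by the time that input affects $y$.

**The other heads see the response directly.** The state $h_{k-j}$ contains $Bu_{k-j}$, so head $j$ observes $G_jB^\top$ with no factor of $A$. However, a visible signal need not lead to a good solution, since all heads compete for the same $r$ states. The next section shows that this competition cannot trap training far from the optimum.

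## 5 Mechanism of Identification under MTP: Forgetting Creates Curvature

We first express the error as information that the network forgets, and then bound it at stationary points. The proofs are in Appendices A and B.

### 5.1 The Forward Pass

Stack $G_0,\dots,G_{k-1}$ into $\mathbf G\in\mathbb R^{kp\times m}$. Let $S$ shift blocks upward, so that $(Sx)_j=x_{j+1}$ and the last block is zero. Then $S^k=0$ and $\|S\|_{\rm op}\le1$. Define

$$H=[\mathbf G,\ S\mathbf G,\ \dots,\ S^{k-1}\mathbf G],\qquad X=\sum_{i<k}S^i\mathbf G(A^iB)^\top,$$

$$\Gamma=[SX\ \ \mathbf G],\qquad \Delta=\Gamma(I-\Theta^\top\Theta).$$

The matrix $H$ is the Hankel matrix of $G$. At each step, the network compresses the $r+m$ coordinates of $(h_{t-1},u_t)$ into $r$ coordinates. The matrix $\Gamma$ lists their correlations with $y$. The part retained is $X$, and the part forgotten is $\Delta$.

**Lemma 1 (Forward pass).** *On $\mathcal M$, the following hold.*

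1. *$X=SXA^\top+\mathbf GB^\top=\Gamma\Theta^\top$, with $\|\mathbf G\|\le1$ and $\|X\|\le\sqrt k$.*
2. *$\mathcal L=\|C\|^2-2\langle C,X\rangle$ and $\mathcal L_{\rm NTP}=\|C_0\|^2-2\langle C_0,X_0\rangle$, where $X_0$ is the first block of $X$.*
3. *$\|G-\widehat G\|\le\mathcal E$, where $\mathcal E^2:=\|G\|^2+\mathcal L_{\rm NTP}=\|\Delta\|^2+\|C_0-X_0\|^2$.*
4. *$\sigma_i(\Gamma)\le\sigma_i(H)$ for all $i$, and $\sum_{i>r}\sigma_i(H)^2\le k\,\mathrm{OPT}_r^2$.*

### 5.2 The Stationary Points

Take unit vectors $v\in\mathbb R^r$ and $w\in\ker\Theta$. The rotation

$$\Theta(t)=(I-vv^\top)\Theta+v\big(\cos t\;v^\top\Theta+\sin t\;w^\top\big)\tag{4}$$

preserves the constraint and writes the forgotten feature $w$ into state direction $v$. Dots denote derivatives along (4) at $t=0$.

**Lemma 2 (Decoupling).** *For every $\Theta$, $v$ and $w$ as above,*

$$\dot X-S\dot XA^\top=(\Delta w)v^\top,\qquad\text{and hence}\qquad \|\dot X\|\ge\tfrac12\|\Delta w\|.$$

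The next-token head alone responds by $\dot X_0=\sum_j(\Delta w)_j(A^jv)^\top$, in which the terms may decay or cancel. With all heads present, the lower bound is independent of $A$.

**Theorem 1 (Stationary points are nearly optimal).** *Assume (1), and let $r\ge1$ and $\eta,\gamma\in[0,1]$. Every $(\eta,\gamma)$-stationary point satisfies*

$$\mathcal E\le16k\Big(\sum_{i>r}\sigma_i(H)^2\Big)^{1/2}+\sqrt m\,\big(49k^{3/2}\eta^{1/4}+2\sqrt\gamma\big).$$

*In particular, every local minimum satisfies $\|G-\widehat G\|\le16k^{3/2}\,\mathrm{OPT}_r$.*

### 5.3 Why MTP Converges and NTP Stalls

Let $\Pi$ be the nearest-point projection onto $\mathcal M$, which replaces $\Theta$ by its polar factor. Let $\widehat g(z)$ be the gradient of the empirical MTP loss, projected onto the tangent space. A *gradient step* is $z\leftarrow\Pi(z-\alpha\widehat g(z))$.

**Algorithm.** Start from any feasible $\Theta$ and $C=0$, and repeat the following.

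- If $\|\widehat g(z)\|>3\eta/4$, take one gradient step.
- Otherwise, perform a *perturbation round*. Set $z\leftarrow\Pi(z+\rho\xi)$ for a uniformly random unit tangent vector $\xi$, and then take $\ell$ gradient steps.

Stop after $N$ perturbation rounds. Return the visited point with the least empirical next-token loss.

**Theorem 2 (Convergence under MTP).** *Assume (1) and the fourth-moment bound, and let $\varepsilon,\delta\in(0,1)$. The parameters of the algorithm can be chosen from $k,r,m,p,\kappa,\varepsilon,\delta$ alone so that the following holds for every initial $\Theta$. With probability at least $1-\delta$, it uses $\operatorname{poly}(k,r,m,p,\kappa,1/\varepsilon,1/\delta)$ examples and gradient steps, and returns a system of order at most $r$ with*

$$\|G-\widehat G\|\le16k^{3/2}\,\mathrm{OPT}_r+\varepsilon.$$

**Corollary 1 (Every stable system is learned).** *Suppose also that the data come from a system $G^*$ of order at most $r$ with $\|G_i^*\|\le K\lambda^i$, where $K\ge1$ and $0<\lambda<1$. With a suitable lookahead*

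$$k=O\Big(\frac1{1-\lambda}\log\frac{2K}{\varepsilon(1-\lambda)}\Big),$$

*the algorithm achieves $\|G^*-\widehat G\|\le\varepsilon$ with probability at least $1-\delta$. Its complexity is polynomial in $r,m,p,\kappa,\log K,1/(1-\lambda),1/\varepsilon$ and $1/\delta$.*

The next-token loss on the same manifold behaves differently.

**Theorem 3 (Plateaus and bad minima under NTP).** *Let $m=p=1$ and $r=n\ge2$.*

1. *For the cascade (3) and any $k$, start the gradient flow of $\mathcal L_{\rm NTP}$ from $C_0=0$ and any $\Theta$ with $\|A^\tau\|_{\rm op}\le1/4$. Until time $4^n/(1936\,n\tau^3)$,*
$$\|G^*-\widehat G\|\ge1-22\sqrt{n\tau}\,2^{-n}.$$
2. *For $k=48n^2$, there is a target $G$ with $\mathrm{OPT}_n\le36n2^{-n}$ for which $\mathcal L_{\rm NTP}$ has a local minimum with $\|G-\widehat G\|\ge1-20n2^{-n}$.*

The target in part 2 can be rescaled to satisfy (1) without changing the ratio of the two errors. By (12) below, Corollary 1 applies to the cascade with $k=O(\tau(n+\log(\tau/\varepsilon)))$. MTP therefore learns it in time polynomial in $n$ and $\tau$ from the same initial points.

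## 6 Conclusion

Multi-token prediction allows gradient descent to identify every stable linear system with no more states than the system has. The next-token error equals the predictive information that the recurrence discards, and the additional heads turn that information into a direction of descent. The same mechanism controls all local minima when the network is too small to represent the target.

**Limitations and future work.** We change both the objective and the normal form used by Hardt et al., and we have not optimized the polynomial exponents or the approximation factor. The analysis requires uncorrelated inputs and a lookahead comparable to the memory of the system. Theorem 3 does not exclude next-token methods that use restarts or random search. Correlated inputs, marginal stability and nonlinear recurrences are not covered.

## A Technical Preliminaries

### A.1 Forward-Pass Identities

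**Proof of Lemma 1.** By (1) and (2), $\mathbb E\,h_th_t^\top=I$ for all $t$. Unrolling the recurrence gives

$$\mathbb E\,y\,h_{k-j}^\top=\sum_{i<k-j}G_{i+j}(A^iB)^\top=X_j.$$

Bessel's inequality now gives $\|X_j\|\le1$ and $\|\mathbf G\|\le1$. The recursion for $X$ follows from $S^k=0$. This proves part 1, and expanding the squares proves part 2.

Since $\Theta^\top\Theta$ is an orthogonal projection,

$$\|\Delta\|^2=\|SX\|^2+\|\mathbf G\|^2-\|X\|^2=\|G\|^2-\|X_0\|^2.$$

Also $\langle G,\widehat G\rangle=\langle C_0,X_0\rangle$, and $\|\widehat G\|\le\|C_0\|$ by (2). Part 3 follows.

For $a\in\mathbb R^r$ and $u\in\mathbb R^m$,

$$\Gamma(a,u)=H\big(u,\ B^\top a,\ (AB)^\top a,\ \dots,\ (A^{k-2}B)^\top a\big).$$

By (2), $\Gamma$ is $H$ times a contraction, so $\sigma_i(\Gamma)\le\sigma_i(H)$. If $G'$ has order at most $r$, then $H'=(G'_{i+j})_{0\le i,j<k}$ has rank at most $r$. Each lag occurs at most $k$ times, so $\|H-H'\|^2\le k\|G-G'\|^2$. The Eckart–Young theorem gives part 4. ∎

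### A.2 Decoupling of the Heads

**Proof of Lemma 2.** We have $\dot\Theta=vw^\top$ and $\dot\Gamma=[S\dot X\ \ 0]$. Differentiating $X=\Gamma\Theta^\top$ gives $\dot X=S\dot XA^\top+(\Gamma w)v^\top$. Since $\Theta w=0$, we have $\Gamma w=\Delta w$. Both $S$ and $A$ are contractions, so $\|\Delta w\|\le2\|\dot X\|$. ∎

### A.3 Gradient and Hessian Structure

Define

$$Y=\sum_{j<k}(S^\top)^jCA^j,\qquad q(a)=(Ya)^\top Xa,\qquad \omega(a)^2=\sum_{j<k}\|CA^ja\|^2.$$

Then $Y=C+S^\top YA$. Consequently, for every matrix $Z$,

$$\langle C,Z\rangle=\langle Y,\ Z-SZA^\top\rangle.\tag{5}$$

The definitions and the Cauchy–Schwarz inequality also give

$$\|Ca\|\le\omega(a),\qquad \|Ya\|\le\sqrt k\,\omega(a).\tag{6}$$

**Lemma 3.** *At an $(\eta,\gamma)$-stationary point with $\gamma\le1$, we have $\|C-X\|\le\eta/2$ and $\|Y^\top\Delta\|_{\rm op}\le\eta/2$. Along every rotation (4),*

$$\|\dot X\|^2\le4\|Yv\|\,\|\dot X\|+2q(v)+\gamma.\tag{7}$$

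**Proof.** The gradient in $C$ is $2(C-X)$. By (5) and Lemma 2, the derivative of $\mathcal L$ along (4), with $C$ fixed, is $-2v^\top Y^\top\Delta w$. This curve has unit speed, and $\Delta$ vanishes on $(\ker\Theta)^\perp$. The first two claims follow.

Now consider the curve $(\Theta(t),C+t\dot X)$. At $t=0$, its squared speed is $1+\|\dot X\|^2$. Its acceleration $(-vv^\top\Theta,0)$ is normal to $\mathcal M$, so the second derivative of $\mathcal L$ equals the Hessian quadratic form. Hence

$$-2\|\dot X\|^2-2\langle C,\ddot X\rangle\ge-\gamma(1+\|\dot X\|^2).$$

Let $w_h$ consist of the first $r$ coordinates of $w$. Differentiating $X=\Gamma\Theta^\top$ twice gives

$$\ddot X-S\ddot XA^\top=(2S\dot Xw_h-Xv)v^\top.$$

By (5), $\langle C,\ddot X\rangle\ge-2\|Yv\|\|\dot X\|-q(v)$. Substituting and using $2-\gamma\ge1$ proves (7). ∎

**Lemma 4.** *At an $(\eta,\gamma)$-stationary point with $\eta,\gamma\le1$, every $a$ with $\|a\|\le1$ satisfies*

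$$\omega(a)^2\le q(a)+6k^2\sqrt\eta.$$

**Proof.** Lemmas 1 and 3 give $\|C\|\le2\sqrt k$, and hence $\|Y\|\le2k^{3/2}$. Applying $\Gamma=X\Theta+\Delta$ to the vector $(a,0)$ gives $SXa=XAa+\Delta(a,0)$. Using $Ya=Ca+S^\top YAa$ and Lemma 3, we obtain

$$\begin{aligned}q(a)&=(Ca)^\top Xa+q(Aa)+(Aa)^\top Y^\top\Delta(a,0)\\&\ge\|Ca\|^2+q(Aa)-2\sqrt k\,\eta.\end{aligned}\tag{8}$$

Let $a_0$ minimize $q$ on the closed unit ball. Since $Aa_0$ also lies in that ball, (8) gives $\|Ca_0\|^2\le2\sqrt k\,\eta$. Thus $\|Xa_0\|\le2\sqrt{k\eta}$ and $q(a_0)\ge-4k^2\sqrt\eta$.

Summing (8) over $a,Aa,\dots,A^{k-1}a$ now gives

$$\omega(a)^2\le q(a)-q(A^ka)+2k^{3/2}\eta\le q(a)+6k^2\sqrt\eta.\qquad∎$$

## B Proofs of the Theorems

### B.1 The Stationary Points

**Proof of Theorem 1.** Fix $1\le j\le m$, and put

$$\sigma=\sigma_{r+j}(H),\qquad s=\sqrt k\,\sigma+3k\eta^{1/4}.$$

Choose a $j$-dimensional subspace $W\subseteq\ker\Theta$ on which $\|\Delta w\|\ge\sigma_j(\Delta)\|w\|$. The space $\operatorname{range}(\Theta^\top)\oplus W$ has dimension $r+j$. By the min–max principle and Lemma 1, it contains a unit vector whose image under $\Gamma$ has norm at most $\sigma$. Write this vector as $\Theta^\top a+bw$, where $w\in W$ is a unit vector. Then

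$$\|a\|^2+b^2=1,\qquad \|Xa+b\Delta w\|\le\sigma.$$

Taking the inner product with $Ya$, and using (6) and Lemma 3, gives

$$q(a)\le\sqrt k\,\sigma\,\omega(a)+\eta/2.$$

Lemma 4 therefore yields $\omega(a)^2\le\sqrt k\,\sigma\,\omega(a)+7k^2\sqrt\eta$, so $\omega(a)\le s$. It follows that

$$q(a)\le s^2,\qquad \|Ya\|\le\sqrt k\,s,\qquad \|Xa\|\le s+\eta/2\le2s.$$

*Case 1: $b^2\ge1/2$.* Then $\|\Delta w\|\le\sqrt2(\sigma+2s)\le5s$.

*Case 2: $\|a\|^2\ge1/2$.* Apply (7) with this $w$ and $v=a/\|a\|$:

$$\|\dot X\|^2\le4\sqrt{2k}\,s\,\|\dot X\|+4s^2+\gamma.$$

Thus $\|\dot X\|\le4\sqrt{2k}\,s+2s+\sqrt\gamma\le8\sqrt k\,s+\sqrt\gamma$. Lemma 2 gives $\|\Delta w\|\le16\sqrt k\,s+2\sqrt\gamma$.

In both cases,

$$\sigma_j(\Delta)\le16k\,\sigma_{r+j}(H)+48k^{3/2}\eta^{1/4}+2\sqrt\gamma.$$

Since $\Delta$ has rank at most $m$, taking the Euclidean norm over $j$ bounds $\|\Delta\|$. The first claim follows from $\mathcal E\le\|\Delta\|+\eta/2$. The second follows from parts 3 and 4 of Lemma 1. ∎

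### B.2 Why MTP Converges

**Proof of Theorem 2.**

**Smoothness.** The tangent projection $P_z$ maps $(\Xi,\Xi_C)$ to $(\Xi-\operatorname{sym}(\Xi\Theta^\top)\Theta,\ \Xi_C)$. Use this formula and Lemma 1 to extend $\mathcal L$ and $g(z)=P_z\nabla\mathcal L(z)$ polynomially to the convex set

$$\mathcal Z=\{\|\Theta\|_{\rm op}\le1,\ \|C\|\le4\sqrt k\}.$$

The Riemannian Hessian is $\mathcal H_z=P_z\,Dg(z)$, restricted to the tangent space. Each of the $k$ summands of $X$ has at most $k$ variable factors, all of which are contractions. Hence some $M=\operatorname{poly}(k)\ge1$ bounds the first two derivatives of both $\mathcal L$ and $g$ on $\mathcal Z$.

For $z,z'\in\mathcal M$ and a tangent vector $\zeta$ at $z$,

$$\begin{gathered}\|\Pi(z+\zeta)-z-\zeta\|\le\tfrac12\|\zeta\|^2,\qquad \|\Pi(z+\zeta)-z\|\le2\|\zeta\|,\\ \|(I-P_z)(z'-z)\|\le\tfrac12\|z'-z\|^2.\end{gathered}\tag{9}$$

The first bound follows from $(\Theta+\Xi)(\Theta+\Xi)^\top=I+\Xi\Xi^\top$ for tangent $\Xi$. The second holds because $\Pi$ selects a nearest point. The third follows by expanding $\Theta'\Theta'^\top=I$ around $\Theta$.

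By Lemma 1, $\mathcal L\ge-k$ on $\mathcal M$, and $\mathcal L(z)\le1$ implies $\|C\|\le3\sqrt k$. For such $z$ and $\|\zeta\|\le1$, Taylor's theorem and (9) give

$$\mathcal L(\Pi(z+\zeta))\le\mathcal L(z)+\langle g(z),\zeta\rangle+3M\|\zeta\|^2.\tag{10}$$

**Parameters.** Let $D=\dim\mathcal M$, and set

$$\alpha=\frac1{6M},\qquad \gamma=\frac{\varepsilon^2}{36m},\qquad \beta=\frac1{2\sqrt D},\qquad \ell=\Big\lceil\frac2{\alpha\gamma}\log\frac4{\rho\beta}\Big\rceil,$$

$$R=\frac\beta{8\ell},\qquad \eta=R\rho,\qquad \nu=\frac R{8\alpha\ell},\qquad N=\Big\lceil\frac{8(k+1)}{\alpha\nu^2}+8\log\frac2\delta\Big\rceil.$$

Choose $\rho$ so that

$$\rho\le R/4,\qquad 5MN\rho^2\le1,\qquad 49\sqrt m\,k^{3/2}\rho^{1/4}\le\varepsilon/3.$$

An inverse-polynomial choice exists because $\ell$ and $N$ depend only polylogarithmically on $1/\rho$. These choices imply $\eta\le\min(\nu,\rho/\ell)$.

**Sampling.** Each squared prediction error is a quadratic form in $(h_0,u_1,\dots,u_k,y)$. Its coefficients and their first derivatives are polynomially bounded on $\mathcal Z$. With $n_s$ examples, the empirical second-moment matrix of this vector has expected squared Frobenius error at most $(r+km+p)^2\max(\kappa,3)/n_s$.

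By Markov's inequality, a polynomial $n_s$ ensures the following with probability at least $1-\delta/2$. Uniformly on $\mathcal M\cap\mathcal Z$, we have $\|\widehat g-g\|\le\eta/4$, and the empirical next-token loss is within $\varepsilon^2/18$ of its expectation. Fix such a sample.

**Descent.** By (10), a gradient step from a point with $\mathcal L\le1$ changes the loss by at most

$$\frac\alpha2\big(\|\widehat g-g\|^2-\|g\|^2\big)\le\frac{\alpha\eta^2}{32}-\frac\alpha2\|g\|^2.\tag{11}$$

Outside perturbation rounds, $\|g\|>\eta/2$, so each step decreases the loss by at least $\alpha\eta^2/11$. Within a perturbation round, the positive terms in (10) and (11) total at most

$$\eta\rho+3M\rho^2+\ell\alpha\eta^2/32\le5M\rho^2.$$

The initial loss is zero and $5MN\rho^2\le1$. By induction, all iterates have $\mathcal L\le1$. Since $\mathcal L\ge-k$, the algorithm takes at most $N\ell+11(k+1)/(\alpha\eta^2)$ gradient steps.

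Call a perturbation round *productive* if one of its gradient steps has $\|g\|>\nu$. By the same accounting, the number of productive rounds is at most $2(k+1)/(\alpha\nu^2)$, which is less than $N/4$.

**Escape from saddles.** A perturbation round starts at a point $z$ with $\|g(z)\|\le\eta$. Call the round *aligned* if $\xi$ has inner product at least $\beta$ in absolute value with a fixed unit eigenvector for the least eigenvalue of $\mathcal H_z$. We claim that an aligned round is productive unless $z$ is $(\eta,\gamma)$-stationary.

Suppose otherwise. Then $J=I-\alpha\mathcal H_z$ is positive definite, with top eigenvalue $\mu\ge1+\alpha\gamma$. Let $z_0,\dots,z_\ell$ be the iterates after the perturbation, and put $e_t=z_t-z$ and $a_t=P_ze_t$. Since the round is not productive, (9) gives

$$\|e_t\|\le2\rho+4\alpha\ell\nu\le R,\qquad \|e_t\|\le2\|a_t\|.$$

Taylor's theorem and (9) also give

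$$\|P_z\widehat g(z_t)-\mathcal H_za_t\|\le2\eta+M\|e_t\|^2,\qquad \|\widehat g(z_t)\|\le2\eta+M\|e_t\|.$$

Including the projection error from (9), we obtain

$$\|a_{t+1}-Ja_t\|\le\eta+\tfrac14\|e_t\|^2\le\eta+\tfrac R2\|a_t\|.$$

We show by induction that $\|a_t-\rho J^t\xi\|\le\beta\rho\mu^t/2$ for $t\le\ell$. Initially, $\|a_0-\rho\xi\|\le\rho^2/2$. If the bound holds at all times $i<t$, then $\|a_i\|\le2\rho\mu^i$ at those times. Unrolling the recursion gives

$$\|a_t-\rho J^t\xi\|\le\mu^t\big(\rho^2/2+\ell\eta+\ell R\rho\big)\le\beta\rho\mu^t/2.$$

Alignment now implies $\|a_\ell\|\ge\beta\rho\mu^\ell/2\ge2$. This contradicts $\|e_\ell\|\le R$ and proves the claim.

**The returned system.** A coordinate of a uniform unit vector in $\mathbb R^D$ has absolute value below $\beta$ with probability at most $\beta\sqrt D=1/2$. Thus each round is aligned with conditional probability at least $1/2$. By Hoeffding's inequality, at least $N/4$ rounds are aligned, except with probability $e^{-N/8}\le\delta/2$.

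One of these rounds is not productive, so it starts at an $(\eta,\gamma)$-stationary point. At that point, Theorem 1 and Lemma 1 give $\mathcal E\le16k^{3/2}\mathrm{OPT}_r+2\varepsilon/3$. Selection by empirical next-token loss increases $\mathcal E^2$ by at most $\varepsilon^2/9$. Part 3 of Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** We have $\mathrm{OPT}_r\le\|G-G^*\|\le K\lambda^k/\sqrt{1-\lambda}$. Applying Theorem 2 with accuracy $\varepsilon/2$ gives

$$\|G^*-\widehat G\|\le\frac{17k^{3/2}K\lambda^k}{\sqrt{1-\lambda}}+\frac\varepsilon2.$$

Since $k^{3/2}\lambda^{k/2}=O((1-\lambda)^{-3/2})$, a lookahead of the stated order makes the first term at most $\varepsilon/2$. ∎

### B.3 Why NTP Stalls

**Proof of Theorem 3.** The sequence $\pi$ is the law of the number of failures before the $n$th success, with success probability $1/(12\tau)$. Its mean is at most $12n\tau$, so its first $24n\tau$ terms sum to at least $1/2$. By Cauchy–Schwarz, $\|\pi\|\ge1/(10\sqrt{n\tau})$. Moreover,

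$$\sum_{i<n\tau}\pi_i\le\binom{n\tau+n-1}{n}(12\tau)^{-n}\le\Big(\frac{e(\tau+1)}{12\tau}\Big)^n\le2^{-n}.$$

If there are at least $t$ failures, the number $Z$ of successes in the first $t$ trials is below $n$. This has probability at most $2^n\,\mathbb E\,2^{-Z}\le2^ne^{-t/(24\tau)}$. Therefore

$$\sum_{i<n\tau}G_i^*\le10\sqrt{n\tau}\,2^{-n},\qquad \sum_{i\ge t}G_i^*\le10\sqrt{n\tau}\,2^ne^{-t/(24\tau)}.\tag{12}$$

For any scalar response $G$, (2) also gives

$$\Big\|\sum_{i\ge t}G_iA^iB\Big\|\le\|A^t\|_{\rm op}\Big(\sum_{i\ge t}G_i^2\Big)^{1/2}.\tag{13}$$

**Part 1.** Put $\theta=11\sqrt{n\tau}\,2^{-n}$. As long as $\|A^\tau\|_{\rm op}\le1/2$, (12) and (13) give $\|X_0\|\le\theta$, and hence $\mathcal L_{\rm NTP}\ge-\theta^2$. The loss starts at zero, so up to the first exit from this region the gradient flow $z(t)$ satisfies

$$\int_0^t\|z'(s)\|^2\,ds\le\theta^2,\qquad \|z(t)-z(0)\|\le\theta\sqrt t.$$

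The map $A\mapsto A^\tau$ is $\tau$-Lipschitz on contractions. An exit therefore requires a displacement of at least $1/(4\tau)$, which takes time at least $1/(16\tau^2\theta^2)=4^n/(1936\,n\tau^3)$. Until then, $\mathcal L_{\rm NTP}\le0$ implies $\|\widehat G\|\le\|C_0\|\le2\theta$. Since $\|G^*\|=1$, the claim follows.

**Part 2.** Take $\tau=n$ and $\theta=16n2^{-n}$. Set $G_{n-1}=\theta$, set $G_i=G_i^*$ for $n^2\le i<48n^2$, and set all other coefficients to zero. By (12), the deleted part of $G^*$ has norm at most $20n2^{-n}$. Hence $\mathrm{OPT}_n\le\|G-G^*\|\le36n2^{-n}$.

Consider any $\Theta$ with $s:=\|A^n\|_{\rm op}\le1/2$. The norms $\|A^iB\|$ are nonincreasing in $i$, so taking traces in (2) gives

$$\|A^{n-1}B\|^2\le\frac1n\sum_{i<n}\|A^iB\|^2\le1-\frac{s^2}n.$$

Together with (13), this yields

$$\|X_0\|\le\theta\Big(1-\frac{s^2}{2n}\Big)+s^n\le\theta-8\cdot2^{-n}s^2+4\cdot2^{-n}s^2\le\theta.$$

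Thus $\mathcal L_{\rm NTP}\ge-\theta^2$ throughout this region.

Now take the shift register: $B=\mathbf e_1$, $A\mathbf e_i=\mathbf e_{i+1}$ for $i<n$, and $A\mathbf e_n=0$. It satisfies $\Theta\Theta^\top=I$ and lies in the interior of the region, because $A^n=0$. With $C_0=\theta\,\mathbf e_n^\top$, its loss is $-\theta^2$, so it is a local minimum. Its impulse response matches $G$ at lag $n-1$ and vanishes elsewhere. Its error is therefore the norm of the retained part of $G^*$, which is at least $1-20n2^{-n}$. ∎
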